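\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gth}{\gamma_{\mathrm{th}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multilevel Splitting for GSC/MRC Outage under Jakes' Correlation: A Half-Wavelength Law for Monotone Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far multilevel splitting (MLS) based on monotone transforms of independent variables extends to correlated Rician fading, for uniform linear arrays with Jakes' correlation and a plane-wave line of sight. We prove that the power gains are such a transform for every array size if and only if the spacing is a multiple of half a wavelength and the line of sight, if present, has the phase progression of an end-fire wave. In that case the gains are infinitely divisible, and MLS runs on an explicit process. In every other case, the gains of a sufficiently large array are not even associated. At a small detuning $\eta$ from a fixed admissible configuration, with the $K$-factor fixed, the largest array with a monotone representation has size of order $1/\eta$. For a fixed admissible channel and a vanishing threshold, the work-normalized relative variance of the estimator, optimized over the sample size and deterministic levels, is of order $\log^2(1/P)$, where $P$ is the outage probability. The impossibility results concern monotone representations of the gain vector and do not cover other kinds of splitting.
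\end{abstract}

\section{Introduction}

A receiver that uses generalized selection combining with maximum ratio combining (GSC/MRC) keeps the $m$ strongest of its $M$ branches and adds their powers. Its outage probability (OP) is a left tail of a partial sum of order statistics. For reliable links, this probability is too small for naive Monte Carlo simulation.

For independent branches, Ben Rached et al.\ gave importance sampling and conditional Monte Carlo estimators \cite{order}, and later a multilevel splitting (MLS) estimator \cite{mls}. The latter writes the gains as monotone functions of independent variables and lets those variables grow in an artificial time. Ghazal, Ben Rached and Al-Naffouri \cite{source} studied Rician fading and carried exponential twisting and cross-entropy over to correlated channels. They left the extension of MLS open, because the correlated gains are neither independent nor monotone in the underlying Gaussians. The question is whether some other family of independent inputs can serve.

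The closest results come from probability theory. Griffiths \cite{griffiths} and Bapat \cite{bapat} characterized infinitely divisible Gaussian squares by a sign condition on the inverse covariance. Eisenbaum and Kaspi \cite{ek} and Le Jan \cite{lejan} related such vectors to Markov processes. These criteria have to be checked for the covariance at hand. Jakes' correlation oscillates and is not summable, and we know of no result deciding them for this model at all array sizes.

A necessary condition for a monotone representation is association \cite{epw}. It can fail for absolute values of real Gaussians, as an example of \v{S}id\'ak shows \cite{sidak}. Eisenbaum \cite{eisenbaum} stated that association and infinite divisibility are equivalent for centered Gaussian squares, but a counterexample is reported in \cite[Sec.~5]{signed}. We do not use that equivalence, and we disprove association directly.

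In this paper, we (i) turn the known Markov representation into an MLS estimator for channels satisfying a sign condition, and find the exact order of its cost for small thresholds; (ii) prove this condition for Jakes arrays of every size when the spacing is a multiple of half a wavelength and the line of sight (LOS) is absent or aligned; (iii) prove that every other uniform linear Jakes array with a plane-wave LOS, or none, has no monotone representation once it is large enough; and (iv) give matching bounds on the largest admissible array under a small detuning. Items (ii)--(iv) are the main results.

Section~\ref{sec:form} fixes the model and Section~\ref{sec:method} describes the estimator. Section~\ref{sec:jakes} treats Jakes' correlation. Section~\ref{sec:table} tabulates the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

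Let $h\sim\mathcal{CN}(\mu,\Sigma)$ have $M$ components, with $\Sigma$ nonsingular, and let $X_k=|h_k|^2$. If $H(x)$ denotes the sum of the $m$ largest entries of $x$, the OP is
\[
P=\PP[H(X)\le\gth].
\]

Our main model is a uniform linear array with spacing $d>0$, wavelength $\lambda$ and unit scattering power:
\begin{equation}\label{eq:model}
\Sigma_{kl}=J_0(a(k-l)),\quad \mu_k=\nu e^{ik\phi},\quad a=2\pi d/\lambda .
\end{equation}
Here $\nu\ge0$, and $K=\nu^2$ is the Rician factor. A plane wave at angle $\vartheta$ to the array axis has $\phi=a\cos\vartheta$. Translating the array changes $h$ in law only by a common phase, so antennas may be indexed by arbitrary integers.

We say that $X$ has a \emph{monotone representation} if
\begin{equation}\label{eq:mon}
X\overset{d}{=}T(U_1,U_2,\ldots),
\end{equation}
where the $U_j$ are independent real random variables, and $T$ is measurable and nondecreasing for the coordinatewise order. An input in which $T$ decreases can be negated. We allow countably many inputs and do not ask that $T$ be computable. Thus \eqref{eq:mon} covers the construction of \cite{mls}, and any finite recursion that is monotone in its state and in independent scalar innovations.

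The vector $X$ is \emph{associated} if $\cov(F(X),G(X))\ge0$ for all bounded nondecreasing $F,G$. Representation \eqref{eq:mon} implies association. This is shown in \cite{epw} for finitely many inputs, and follows in general by conditioning on the first $j$ inputs and letting $j\to\infty$. Nonnegative infinitely divisible vectors are also associated \cite{resnick}.

For model \eqref{eq:model}, let $M_{\rm mon}$, $M_{\rm id}$ and $M_{\rm as}$ be the suprema of the sizes $M$ for which $X$ has a monotone representation, is infinitely divisible, and is associated, respectively. Each property passes to subvectors, and
\begin{equation}\label{eq:chain}
\max(M_{\rm mon},M_{\rm id})\le M_{\rm as}.
\end{equation}

\section{Estimation Method: Correlated Fading}\label{sec:method}

In this section, $\mu$ and $\Sigma$ need not come from \eqref{eq:model}. We assume that, after each $h_k$ is multiplied by a suitable constant of modulus one, $Q=\Sigma^{-1}$ is real and, with $b=Q\mu$,
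\begin{equation}\label{eq:sign}
Q_{kl}\le0\quad\text{and}\quad \re(\bar b_kb_l)\ge0\qquad(k\ne l).
\end{equation}

\subsection{Embedding}

Let $\kappa$ be the largest eigenvalue of $Q$. The matrix $A=I-Q/\kappa$ has nonnegative entries and norm less than one. To each word $\mathbf k=(k_1,\ldots,k_p)$ of antenna indices, $p\ge1$, assign the rate
\[
\Lambda(\mathbf k)=\Big(\prod_{q<p}A_{k_qk_{q+1}}\Big)\Big(\frac{A_{k_pk_1}}{p}+\frac{\re(\bar b_{k_1}b_{k_p})}{\kappa}\Big)\ge0 .
\]
Take, all independently, a vector $G(t)$ of $M$ standard gamma processes, Poisson processes $\Pi_{\mathbf k}(t)$ of rates $\Lambda(\mathbf k)$, and unit exponential variables $E_{\mathbf k,j,q}$. With $e_k$ the coordinate vectors, put
\begin{equation}\label{eq:process}
\kappa X(t)=G(t)+\sum_{\mathbf k}\sum_{j=1}^{\Pi_{\mathbf k}(t)}\sum_{q=1}^{p}E_{\mathbf k,j,q}\,e_{k_q}.
\end{equation}
The next proposition is the loop and path representation of \cite{ek,lejan}, written for complex means in a form suited to simulation.

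\begin{proposition}\label{prop:embed}
Under \eqref{eq:sign}, the total rate $\sum_{\mathbf k}\Lambda(\mathbf k)$ is finite, the process $X(t)$ is nondecreasing with stationary independent increments, and $X(1)\overset d=X$. Hence $X$ is infinitely divisible and has a monotone representation.
\end{proposition}
\begin{proof} See Appendix~\ref{app:embed}. \end{proof}

Increments can be sampled exactly. The number of words is Poisson. A word has length $p$ with weight $\tr(A^p)/p+b^HA^{p-1}b/\kappa$. Its endpoints have weight $(A^{p-1})_{k_1k_p}$ times the last factor of $\Lambda$. The letter after $k_q$ equals $l$ with weight $A_{k_ql}(A^{p-q-1})_{lk_p}$. Taking means in \eqref{eq:process} shows that $\kappa(\tr\Sigma+\|\mu\|^2)-M$ letters are needed per unit time on average, whatever the threshold.

\begin{remark}\label{rem:const}
Constant correlation $\rho\in[0,1)$ with equal means and unit variances, as used for cross-entropy in \cite{source}, satisfies \eqref{eq:sign}. Indeed, the off-diagonal entries of $Q$ equal $-\rho/[(1-\rho)(1+(M-1)\rho)]$, and the entries of $b$ are equal. For $\Sigma=I$ and $\mu=0$, \eqref{eq:process} is the gamma process of \cite{mls}.
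\end{remark}

\subsection{Multilevel Splitting}

Fix deterministic levels $0=t_0<\cdots<t_L=1$ and start from the state $0$. At stage $\ell$, draw $N$ states uniformly with replacement from the previous survivors. Add to each an independent increment of \eqref{eq:process} of duration $t_\ell-t_{\ell-1}$, and keep the $S_\ell$ states that satisfy $H\le\gth$. As in \cite{mls}, the estimator is
\[
\hat P=\prod_{\ell=1}^L\frac{S_\ell}{N},
\]
with $\hat P=0$ if some stage has no survivor. We count work as $NL$ and define the work-normalized relative variance $\mathrm{WNRV}=NL\var(\hat P)/P^2$.

Let $\Psi(\theta)=\E e^{-\theta\|h\|^2}$, which is given in closed form by \eqref{eq:laplace}. By \emph{uniform levels with parameter $\theta$} we mean $t_\ell=\ell/L$ with $L=\lceil\log(1/\Psi(\theta))\rceil$.

\begin{proposition}\label{prop:cost}
Fix $M$, $m$, and a pair $(\mu,\Sigma)$ satisfying \eqref{eq:sign}. Then $\hat P$ is unbiased, and the following hold.
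\begin{enumerate}
\item[(a)] As $\gth\to0$, uniformly over $N$ and the levels,
\[
\mathrm{WNRV}\ge(1-o(1))\log^2(1/P).
\]
Uniform levels with parameter $1/\gth$ and any $N\ge L$ give $\mathrm{WNRV}=\mathcal O(\log^2(1/P))$.
\item[(b)] Fix $\gth>0$, suppose $\mu\neq0$, and replace $\mu$ by $\tau\mu$ with $\tau\to\infty$. Uniform levels with parameter $\tau$ give $\var(\hat P)\le P^2$ with $NL=\exp(\mathcal O(\sqrt{\log(1/P)}))$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:cost}. \end{proof}

The cost is therefore $P^{-o(1)}$ in both rare-event regimes of \cite{source}. For small thresholds, however, no deterministic choice of levels matches the bounded cost of the exponential twisting estimator of that paper.

\section{Range of Applicability: Jakes' Correlation}\label{sec:jakes}

For an integer $n\ge1$, write
\[
a=n\pi+\delta,\qquad \phi\equiv n\pi+\psi \pmod{2\pi},
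\]
with $\psi\in(-\pi,\pi]$. When $\nu=0$, we set $\psi=0$. The \emph{detuning} is $\eta=|\delta|+|\psi|$. Multiplying $h_k$ by $(-1)^{nk}$ leaves $X$ unchanged and gives means $\nu e^{ik\psi}$ and the correlation sequence
\begin{equation}\label{eq:rdelta}
r_\delta(k)=(-1)^{nk}J_0(ak).
\end{equation}

\subsection{Multiples of Half a Wavelength}

The key fact is that $r_0$ is a positive mixture of geometric sequences. It is therefore the Green function of a random walk on $\ZZ$. The jump rates of this walk are of order $|k|^{-3/2}$, and they remain positive under a perturbation corresponding to a detuning of order $1/M$.

\begin{proposition}\label{prop:pos}
For each $n\ge1$ there is $c_n>0$ such that model \eqref{eq:model} satisfies \eqref{eq:sign} whenever $M\eta\le c_n$, for every $\nu\ge0$. In particular, \eqref{eq:sign} holds for all $M$ when $\eta=0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:pos}. \end{proof}

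This covers the spacing $d=\lambda$ simulated in \cite{source}, with equal means. It also covers the standard half-wavelength array under Rayleigh fading.

\subsection{All Other Configurations}

\begin{proposition}\label{prop:class}
For model \eqref{eq:model}, the following are equivalent:
\begin{enumerate}
\item[(a)] $M_{\rm mon}=\infty$;
\item[(b)] $M_{\rm id}=\infty$;
\item[(c)] $M_{\rm as}=\infty$;
\item[(d)] $2d/\lambda$ is an integer, and either $\nu=0$ or $\phi\equiv a \pmod{2\pi}$.
\end{enumerate}
If (d) fails, some set of at most four antennas has gains that are not associated.
\end{proposition}
\begin{proof} See Appendix~\ref{app:class}. \end{proof}

Under Rayleigh fading, all pairwise covariances of the gains are nonnegative, so they reveal no obstruction. We instead require two distant antennas to be very strong. This creates a standing wave, whose node we place at a third antenna. Requiring a fourth antenna to be strong then lowers the variance at the node. The result is an increasing event that decreases the mean power of the third antenna.

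\begin{remark}
When $2d/\lambda$ is an integer, an end-fire LOS always satisfies (d). A broadside LOS does so exactly when $d/\lambda$ is an integer.
\end{remark}

\begin{remark}[Planar arrays]\label{rem:planar}
Consider a two-dimensional lattice of antennas with correlation $J_0(2\pi|x-x'|/\lambda)$ and a plane-wave LOS, or none. Some finite subarray is not associated. To see this, take linearly independent lattice vectors $v,v'$. The numbers $|kv+v'|-k|v|$ converge to $\langle v,v'\rangle/|v|$ and strictly exceed this limit, so they cannot all be multiples of $\lambda/2$. Hence some lattice vector has a length that is not such a multiple. Proposition~\ref{prop:class} applies to the line that it generates.
\end{remark}

\subsection{Tolerance to Detuning}

The order $1/\eta$ in Proposition~\ref{prop:pos} cannot be improved by any other choice of inputs or of monotone map.

\begin{proposition}\label{prop:rate}
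Fix $n\ge1$ and $\nu\ge0$. There are $c,C,\eta_0>0$ such that, for $0<\eta<\eta_0$, each of $M_{\rm mon}$, $M_{\rm id}$ and $M_{\rm as}$ lies between $c/\eta$ and $C/\eta$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:rate}. \end{proof}

\section{Theoretical Comparison}\label{sec:table}

Table~\ref{tab:sum} lists the channels discussed above. MLS was applied in \cite{mls,source} only to the first row.

\begin{table}[ht]
\centering
\caption{Array sizes with a monotone representation}\label{tab:sum}
\begin{tabular}{|l|c|c|}
\hline
Channel & Largest size & Source\\ \hline
Independent branches & unbounded & \cite{mls}\\ \hline
Constant $\rho\ge0$, equal means & unbounded & Rem.~\ref{rem:const}\\ \hline
Linear Jakes, $\eta=0$ & unbounded & Prop.~\ref{prop:pos}\\ \hline
Linear Jakes, all other cases & finite & Prop.~\ref{prop:class}\\ \hline
Linear Jakes, $\eta\to0$, fixed $n,K$ & $\Theta(1/\eta)$ & Prop.~\ref{prop:rate}\\ \hline
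Planar Jakes, $k\times k$ lattice & finite & Rem.~\ref{rem:planar}\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For uniform linear Jakes arrays with a plane-wave LOS, the monotone construction behind MLS extends to all array sizes exactly at multiples of half a wavelength, with the LOS absent or aligned. Near such a configuration, it extends to order $1/\eta$ antennas and no further. Under the sign condition \eqref{eq:sign}, the increments are explicit, and for a fixed channel the optimal WNRV at small thresholds is of order $\log^2(1/P)$.

Some questions remain. We have not found the sharp constants in Proposition~\ref{prop:rate}, which may differ among the three properties. Our cost bounds keep $M$ fixed, and we have not measured running times. Finally, splitting schemes that use non-monotone moves, or that freeze part of the randomness, are outside the scope of our impossibility results.

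\appendices

\section{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

For $S=\operatorname{diag}(s_k)\ge0$, completing the square gives
\begin{equation}\label{eq:laplace}
\E e^{-\sum s_kX_k}=\frac{\det Q}{\det(Q+S)}\,e^{b^H[(Q+S)^{-1}-Q^{-1}]b}.
\end{equation}
Put $z_k=\kappa/(\kappa+s_k)$ and $Z=\operatorname{diag}(z_k)$, so that $Q+S=\kappa Z^{-1}(I-ZA)$. Since $\|A\|<1$, the logarithm of \eqref{eq:laplace} is
\begin{align*}
&\sum_k\log z_k+\sum_{p\ge1}\frac{\tr(ZA)^p-\tr A^p}{p}\\
&\qquad+\frac1\kappa\sum_{p\ge1}b^H[(ZA)^{p-1}Z-A^{p-1}]b\\
&=\sum_k\log z_k+\sum_{\mathbf k}\Lambda(\mathbf k)(z_{k_1}\cdots z_{k_p}-1).
\end{align*}
The same expansions give $\sum_{\mathbf k}\Lambda(\mathbf k)=-\log\det(I-A)+b^HQ^{-1}b<\infty$. The last line of the display is the log-Laplace transform of $X(1)$ in \eqref{eq:process}, so $X(1)\overset d=X$. The increment properties follow from the construction. Finally, $X(1)$ is nondecreasing in the countably many independent variables $G_k(1)$, $\Pi_{\mathbf k}(1)$ and $E_{\mathbf k,j,q}$.

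\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

We use the usual martingale decomposition of particle estimators; see \cite{cdg} for general variance bounds. Write $P_t=\PP[H(X(t))\le\gth]$ and $Z_\ell=\prod_{k\le\ell}(S_k/N)$, with $Z_0=1$. Let $\xi_\ell^1,\ldots,\xi_\ell^N$ be the states generated at stage $\ell$ before any is discarded. Given the earlier stages, they are i.i.d.

Fix $j\le L$. For $\ell\le j$, define
\begin{align*}
u_\ell(x)&=\PP[H(x+X(t_j-t_\ell))\le\gth],\\
Y_\ell&=\frac{Z_{\ell-1}}N\sum_{k=1}^Nu_\ell(\xi^k_\ell),\qquad Y_0=P_{t_j},
\end{align*}
with $Y_\ell=0$ after extinction. By monotonicity, $u_\ell$ vanishes outside the outage set and $u_\ell\le P_{t_j-t_\ell}$. The first fact and independence of the increments show that $Y_\ell$ is a martingale, and $Y_j=Z_j$. This proves unbiasedness. Given the earlier stages, the variance of $Y_\ell$ is $Z_{\ell-1}^2/N$ times that of $u_\ell(\xi_\ell^1)$.

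The outage set lies between the balls $\|h\|^2\le\gth$ and $\|h\|^2\le M\gth/m$. Hence $P\asymp\gth^M$ as $\gth\to0$.

\emph{Lower bound.} Take $j=L$ and $\Delta_\ell=t_\ell-t_{\ell-1}$. The conditional probability that $u_\ell(\xi^1_\ell)\ne0$ is at most $P_{\Delta_\ell}$. By the Cauchy--Schwarz inequality, the conditional variance of $Y_\ell$ is at least $Y_{\ell-1}^2(1/P_{\Delta_\ell}-1)/N$. Since $\E Y_{\ell-1}^2\ge P^2$,
\[
\frac{\var(\hat P)}{P^2}\ge\frac1N\sum_{\ell=1}^L\Big(\frac1{P_{\Delta_\ell}}-1\Big).
\]
Next, $\kappa X(t)\ge G(t)$, and $\Gamma(1+t)\ge e^{\Gamma'(1)t}\ge2^{-t}$ by log-convexity. Therefore
\[
P_t\le\big[(\kappa\gth)^t/\Gamma(1+t)\big]^M\le(2\kappa\gth)^{Mt}.
\]
Use $e^x-1\ge x^2$ for $x\ge0$, and $\sum\Delta_\ell^2\ge1/L$. For $2\kappa\gth<1$ we obtain $\mathrm{WNRV}\ge M^2\log^2(2\kappa\gth)$, which is the claimed bound.

\emph{Upper bounds.} Let $B=\exp(\theta M\gth/m)$. Markov's inequality gives $P_t\le B\Psi(\theta)^t$. For uniform levels with parameter $\theta$, we have $q:=\Psi(\theta)^{1/L}\ge1/e$. Put $v_\ell=q^{-2\ell}\E Z_\ell^2$ and $\beta=e^2B^2/N$. Summing the conditional variances and using $u_\ell\le Bq^{j-\ell}$ gives
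\[
q^{-2j}\var(Z_j)\le\beta\sum_{\ell<j}v_\ell,\qquad v_j\le B^2+\beta\sum_{\ell<j}v_\ell .
\]
By induction, $v_j\le B^2(1+\beta)^j$. Hence
\begin{equation}\label{eq:var}
\var(\hat P)\le B^2\Psi(\theta)^2\big(e^{e^2B^2L/N}-1\big).
\end{equation}

In (a), $B=e^{M/m}$, and $\Psi(1/\gth)\asymp\gth^M\asymp P$ by \eqref{eq:laplace}. For $N\ge L$, \eqref{eq:var} gives $\mathrm{WNRV}=\mathcal O(L^2)$, as required.

In (b), let $I_0=\mu^HQ\mu>0$. The outage set is a fixed bounded neighbourhood of the origin in $\mathbb C^M$, so $P=e^{-\tau^2I_0+\mathcal O(\tau)}$. By \eqref{eq:laplace}, $\Psi(\tau)$ has the same form. Also $B=e^{\mathcal O(\tau)}$ and $L=\mathcal O(\tau^2)$. Taking $N=\lceil e^{C\tau}\rceil$ with $C$ large in \eqref{eq:var} finishes the proof.

\section{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

In this appendix, $c,C>0$ depend only on $n$ and may change from line to line. Frequencies satisfy $0<|\omega|\le\pi$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We need two standard Fourier estimates.

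\begin{lemma}\label{lem:fourier}
(a) Let $u\in C^3[1,\infty)$ satisfy $|u^{(q)}(x)|\le x^{-1/2-q}$ for $0\le q\le3$. Then $\sum_{k\ge1}u(k)e^{ik\omega}$ is the Fourier series of an integrable function $U$, which is $C^2$ off $2\pi\ZZ$ and satisfies $|U^{(q)}(\omega)|\le C|\omega|^{-1/2-q}$ for $0\le q\le2$.

(b) Let $V$ be $2\pi$-periodic and $C^2$ off $2\pi\ZZ$, with $|V^{(q)}(\omega)|\le|\omega|^{1/2-q}$ for $0\le q\le2$. Then its $k$th Fourier coefficient has modulus at most $C|k|^{-3/2}$ for $k\ne0$.
\end{lemma}
\begin{proof}
(a) Separate the term $k=1$, and split the rest with the cutoffs $\chi(2^{-p}x)-\chi(2^{1-p}x)$, $p\ge1$. The trivial estimate and three summations by parts show that the $p$th piece satisfies
\[
|U_p^{(q)}(\omega)|\le C2^{p(q+1/2)}\min\{1,(2^p|\omega|)^{-3}\}.
\]
Sum over $p$. The sum also converges in $L^1$, because $\|U_p\|_1\le C2^{-p/2}$.

(b) The part $\chi(k\omega)V(\omega)$ has $L^1$ norm $\mathcal O(|k|^{-3/2})$. Integrating the remainder by parts twice bounds its contribution by $Ck^{-2}\int_{1/|k|}^\pi\omega^{-3/2}d\omega$.
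\end{proof}

\emph{Step 1: $r_0$ is a mixture of geometric sequences.}
In the formula $J_0(x)=\pi^{-1}\int_{-1}^1e^{ixt}(1-t^2)^{-1/2}dt$, move the contour to the rays $t=\pm1+is$, $s>0$. For $x>0$ this gives Hankel's classical representation
\begin{equation}\label{eq:hankel}
J_0(x)=\re[e^{ix}W(x)],\quad W(x)=\int_0^\infty e^{-xs}w(s)\,ds,
\end{equation}
where $w(s)=-(2i/\pi)(s^2-2is)^{-1/2}$, with the principal root. The argument of $w$ lies in $(-\pi/2,-\pi/4)$, so $\re w>0$. Moreover, $\sqrt s\,|w(s)|\le\sqrt2/\pi$, and $\sqrt s\,w(s)\to(\sqrt2/\pi)e^{-i\pi/4}$ as $s\to0$. It follows that $|W^{(q)}(x)|\le C_qx^{-1/2-q}$. By dominated convergence, as $x\to\infty$,
\begin{equation}\label{eq:asym}
W(x)\sim\sqrt{\frac2{\pi x}}\,e^{-i\pi/4},\qquad W'(x)\sim-\frac{W(x)}{2x}.
\end{equation}

Let $x\to0$ in $J_0(x)=\cos x\re W(x)-\sin x\im W(x)$. The last term vanishes, so $\int_0^\infty\re w=1$. Together with \eqref{eq:hankel}, this gives
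\begin{equation}\label{eq:mix}
r_0(k)=\int_0^\infty e^{-n\pi|k|s}\re w(s)\,ds\qquad(k\in\ZZ).
\end{equation}
In particular, $r_0(k)\asymp(1+|k|)^{-1/2}$.

\emph{Step 2: the reciprocal of the spectral density.}
By \eqref{eq:mix}, the numbers $r_0(k)$ are the Fourier coefficients of
\[
f_0(\omega)=\int_0^\infty\frac{\sinh(n\pi s)}{\cosh(n\pi s)-\cos\omega}\re w(s)\,ds .
\]
Restricting the integral to $[|\omega|,2|\omega|]$ gives $f_0\ge c|\omega|^{-1/2}$. Lemma~\ref{lem:fourier}(a), applied to a multiple of $\re W(n\pi x)$, gives $|f_0^{(q)}|\le C|\omega|^{-1/2-q}$. Hence $|(1/f_0)^{(q)}|\le C|\omega|^{1/2-q}$ for $q\le2$. Write $-j_k$ for the $k$th Fourier coefficient of $1/f_0$, $k\neq0$. Lemma~\ref{lem:fourier}(b) gives $|j_k|\le C|k|^{-3/2}$.

As a function of $y=1-\cos\omega$, $f_0$ is a nonzero Stieltjes function, being a positive mixture of the functions $1/(y+t)$, $t>0$. The reciprocal of any such function has the form
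\[
\alpha+\beta y+\int_{(0,\infty)}\frac{y}{y+t}\,\sigma(dt),
\]
with $\alpha,\beta\ge0$ and a positive measure $\sigma$ \cite[Thms.~6.2 and 7.3]{ssv}. For $t=\cosh v-1$ and $k\ne0$, the $k$th Fourier coefficient of $y/(y+t)$ is $-te^{-v|k|}/\sinh v$. Thus $j_k$ is nonnegative and nonincreasing in $|k|$.

Since $1/f_0$ vanishes at the origin,
\[
1/f_0(\omega)=2\sum_{l\ge1}j_l(1-\cos l\omega).
\]
Set $\omega=\tau/k$, where $k\ge1$ and $0<\tau<1$. Splitting the sum at $k$ and at $Rk$, for an integer $R>1$, gives
\[
c\,\tau^{1/2}k^{-1/2}\le C(\tau^2+R^{-1/2})k^{-1/2}+4Rk\,j_k .
\]
Choose $\tau$ small and then $R$ large. We conclude that
\begin{equation}\label{eq:rates}
c|k|^{-3/2}\le j_k\le C|k|^{-3/2}\qquad(k\ne0).
\end{equation}

\emph{Step 3: detuning the spacing.}
Put $\epsilon=M\eta$, and assume that $\epsilon\le1$ is small in terms of $n$. By \eqref{eq:hankel}, $r_\delta(k)-r_0(k)=D(k)$ for $k\ge1$, where
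\[
D(x)=\int_0^\delta\re\big\{xe^{itx}(iW+W')((n\pi+t)x)\big\}dt .
\]
For $1\le x\le2M$ we have $|t|\le2/x$ in this integral. Hence, for $q\le3$,
\[
|D^{(q)}(x)|\le C|\delta|x^{1/2-q}\le C\epsilon x^{-1/2-q}.
\]
The function $\chi(x/M)D(x)$ satisfies the last bound on all of $[1,\infty)$. Define $r(0)=1$ and
\[
r(k)=r_0(k)+\chi(k/M)D(|k|)\qquad(k\ne0).
\]
Then $r(k)=r_\delta(k)$ for $|k|\le M$, and $r(k)\asymp(1+|k|)^{-1/2}$.

By Lemma~\ref{lem:fourier}(a), the numbers $r(k)$ are the Fourier coefficients of an even function $f$ with $|(f-f_0)^{(q)}|\le C\epsilon|\omega|^{-1/2-q}$ for $q\le2$. Thus $f\ge f_0/2$ for small $\epsilon$. Differentiating $1/f-1/f_0=(f_0-f)/(ff_0)$ gives
\[
|(1/f-1/f_0)^{(q)}|\le C\epsilon|\omega|^{1/2-q}\qquad(q\le2).
\]
Write $-\tilde j_k$ for the Fourier coefficients of $1/f$, $k\ne0$. By Lemma~\ref{lem:fourier}(b), $|\tilde j_k-j_k|\le C\epsilon|k|^{-3/2}$. For small $\epsilon$, therefore, $\tilde j_k$ also satisfies \eqref{eq:rates}.

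\emph{Step 4: the signs of $Q$.}
For bounded sequences $v$ on $\ZZ$, put
\[
\LL v(k)=\sum_{l\ne k}\tilde j_{k-l}\,(v(k)-v(l)).
\]
Since $1/f$ vanishes at the origin, $\LL$ is convolution with the Fourier coefficients of $1/f$. Hence $\LL r(k)=\ind{k=0}$.

The following maximum principle holds for any finite $I\subset\ZZ$. If $v\ge0$ on $I$, $\LL v\ge0$ off $I$, and $\liminf_{|k|\to\infty}v(k)\ge0$, then $v\ge0$ everywhere. Otherwise a negative minimum would be attained off $I$, and $\LL v$ would be negative there.

The matrix $(r(k-l))_{k,l\in I}$ is positive definite because $f>0$. Let $Q_I$ be its inverse. For a real vector $v$ on $I$, define
\[
v^I(k)=\sum_{l\in I}(Q_Iv)_l\,r(k-l).
\]
This sequence equals $v$ on $I$ and tends to zero at infinity. Also, $\LL v^I$ equals $Q_Iv$ on $I$ and vanishes off $I$.

Take $v=e_l$. The maximum principle gives $v^I\ge0$. For $k\in I\setminus\{l\}$ we have $v^I(k)=0$, so $(Q_I)_{kl}=\LL v^I(k)\le0$. From now on $I=\{1,\ldots,M\}$, so that $Q_I=Q$. This proves the first part of \eqref{eq:sign}.

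\emph{Step 5: the line of sight.}
Multiply every $h_k$ by $e^{i\pi/4}$. The real and imaginary parts of $\mu_k$ become $\nu v(k)$, where $v(x)=\cos(\pi/4\pm\psi x)$. It suffices to prove $Qv\ge0$ for both signs, since every $b_k$ then lies in the closed first quadrant.

Let $I'=\{-2M,\ldots,2M\}$, and let $F=\mathbf 1^{I'}$ be the extension, as in Step 4, of the all-ones vector on $I'$. The maximum principle gives $F\le1$. Hence
\begin{equation}\label{eq:equil}
\LL F(k)=\sum_{l\ne k}\tilde j_{k-l}(1-F(l))\ge0\qquad(k\in I').
\end{equation}
From $1=F(0)=\sum_{l\in I'}\LL F(l)r(l)$ we get $\sum_l\LL F(l)\le C\sqrt M$. It follows that $F(l)\le C\sqrt M(|l|-2M)^{-1/2}$ off $I'$. This is at most $1/2$ for $|l|\ge C'M$, where $C'$ depends only on $n$. Inserting it in \eqref{eq:equil} and using \eqref{eq:rates} gives
\[
\LL F\ge cM^{-1/2}\quad\text{on }I'.
\]

Put $v_*=\cos(\pi/4)+2\epsilon$ and $B(x)=\chi(x/M)(v_*-v(x))$. Then $0\le B\le4\epsilon$ and $|B'|\le C\epsilon/M$, so
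\[
|\LL B|\le C\epsilon\sum_{l\ge1}l^{-3/2}\min(1,l/M)\le C\epsilon M^{-1/2}.
\]
Off $I'$ we have $B=0$, and hence $\LL B\le0$ there. For small $\epsilon$, the sequence $u=v_*F-B$ therefore satisfies $\LL u\ge0$ everywhere. It equals $v$ on $I$ and tends to zero at infinity. The maximum principle gives $u\ge v^I$, with equality on $I$. Consequently,
\[
(Qv)_k=\LL v^I(k)\ge\LL u(k)\ge0\qquad(k\in I).
\]
All smallness requirements on $\epsilon$ depend only on $n$, which completes the proof.

\section{Proof of Proposition~\ref{prop:class}}\label{app:class}

The next lemma shows that weakly correlated antennas, once conditioned to be strong, act on the other antennas as an adjustable line of sight.

\begin{lemma}\label{lem:test}
Let $p\in\{1,2\}$. Consider a sequence of complex Gaussian channel vectors $(h_0,h_1,g_1,\ldots,g_p)$ with real covariances, unit variances, and means of modulus $\nu$. Suppose that, for some positive numbers $\epsilon\to0$,
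\begin{gather*}
\cov(h_0,h_1)\to\rho,\qquad \cov(h_k,g_j)/\epsilon\to\Gamma_{kj},\\
\E h_k\to\mu_k,\qquad \E g_j\to\nu,
\end{gather*}
and, if $p=2$, that $\cov(g_1,g_2)/\epsilon\to\beta>0$. Suppose also that the squared moduli are associated for every member of the sequence. Let $T\in(0,\infty)^p$, $\zeta_k=\mu_k+\sum_j\Gamma_{kj}T_j$ and $z\sim\mathcal{CN}(0,1)$. Then, for every $s>0$,
\begin{equation}\label{eq:test}
\E\big[(|\zeta_0+\rho z|^2-\rho^2-\nu^2)\ind{|\zeta_1+z|>s}\big]\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the event that $|g_j|\ge T_j/\epsilon$ for all $j$. On $\mathcal A$, write $g_j=(T_j/\epsilon+u_j)e^{i\theta_j}$ with $u_j\ge0$. If $R$ is the covariance matrix of $g$, the log-density of $(u,\theta)$ is, up to a constant,
\[
\Phi=-g^HR^{-1}g+2\re(g^HR^{-1}\E g)+\sum_j\log|g_j|.
\]
Since $R^{-1}=I+\mathcal O(\epsilon)$, we have, uniformly in $\theta$,
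\[
\Phi(u,\theta)-\Phi(0,\theta)=-\frac{2T\cdot u}{\epsilon}-|u|^2+\mathcal O(|u|+\epsilon|u|^2).
\]
For small $\epsilon$, this lies between $-C|u|/\epsilon-2|u|^2$ and $-c|u|/\epsilon$. Integrating in $u$ for each fixed $\theta$ gives $\E[|u|^4\mid\mathcal A]=\mathcal O(\epsilon^4)$.

Uniformly in $\theta$ and in $|u|\le1$, the part of $\Phi$ that depends on $\theta$ is
\[
\frac2\epsilon\Big[\beta T_1T_2\cos(\theta_1-\theta_2)+\nu\sum_jT_j\cos\theta_j+o(1)\Big],
\]
where the first term is absent if $p=1$. The phases therefore concentrate at the maximizers of the bracket. Modulo $2\pi$, we have $\theta_j-\theta_1\to0$ in conditional probability, and also $\theta_1\to0$ if $\nu>0$. Thus, given $\mathcal A$, the vector $\epsilon g-e^{i\theta_1}T$ tends to zero in probability, and $\epsilon g$ has bounded fourth moments.

Gaussian regression gives
\[
h_k=\E h_k+\epsilon\sum_j(\Gamma_{kj}+o(1))(g_j-\E g_j)+z_k,
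\]
where $(z_0,z_1)$ is circularly symmetric and independent of $g$. Its variances tend to $1$ and its covariance tends to $\rho$. When $\nu=0$, the common factor $e^{i\theta_1}$ is removed by circular symmetry. Given $\mathcal A$, the pair $(|h_0|,|h_1|)$ therefore converges in law to
\[
\big(|\zeta_0+\rho z+\sqrt{1-\rho^2}\,z'|,\ |\zeta_1+z|\big),
\]
where $z'$ is an independent copy of $z$. Moreover, $|h_0|^2$ is uniformly integrable under these conditional laws.

The event $\mathcal A\cap\{|h_1|>s\}$ is increasing in the gains, and $\E|h_0|^2=1+\nu^2$. Association, extended to $|h_0|^2$ by truncation, yields
\[
\E\big[(|h_0|^2-1-\nu^2)\ind{|h_1|>s}\mid\mathcal A\big]\ge0.
\]
Passing to the limit and integrating out $z'$ gives \eqref{eq:test}.
\end{proof}

Propositions~\ref{prop:embed} and~\ref{prop:pos} show that (d) implies (a) and (b). Each of these implies (c) by \eqref{eq:chain}. It remains to find a non-associated set of at most four antennas when (d) fails.

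We use two elementary facts. First, if $x\notin2\pi\ZZ$, then $\cos kx<0$ for some $k\ge1$. Second, by Dirichlet's theorem, there are integers $D\to\infty$ along which $e^{iaD}\to1$ and $e^{i\phi D}\to1$.

\emph{Case 1: $a=n\pi$, $\nu>0$ and $\psi\ne0$.} For any $\delta$, the Gaussian moment formula gives
\begin{equation}\label{eq:pair}
\cov(X_0,X_k)=r_\delta(k)\big(r_\delta(k)+2\nu^2\cos k\psi\big).
\end{equation}
Here $\delta=0$, and $r_0(k)$ is positive and tends to zero. Choose $k_0$ with $\cos k_0\psi<0$. Then \eqref{eq:pair} is negative at $k=k_0+D$ for large $D$ in the sequence.

\emph{Case 2: $a\notin\pi\ZZ$.} Choose $k_0$ with $\cos2ak_0<0$. Also fix $l\ge1$ with $\sin al\ne0$ and $\rho:=J_0(al)\ne0$. One of $l=D\pm1$ works for large $D$, by \eqref{eq:hankel} and \eqref{eq:asym}, because $\cos(a-\pi/4)$ and $\cos(a+\pi/4)$ are not both zero.

Suppose that every set of four antennas is associated. Apply Lemma~\ref{lem:test} to the antennas at positions
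\[
0,\quad l,\quad k_0-D,\quad k_0+D,
\]
after multiplying all gains $h_k$ by $e^{-ik_0\phi}$. Take $\epsilon=\sqrt{2/(\pi aD)}$, with $D\to\infty$ along the sequence. By \eqref{eq:hankel} and \eqref{eq:asym}, $\beta=1/2$, and the row of $\Gamma$ for the position $x\in\{0,l\}$ is
\[
\big(\cos(a(x-k_0)-\tfrac\pi4),\ \cos(a(x-k_0)+\tfrac\pi4)\big).
\]
The two entries for $x=0$ have product $\frac12\cos2ak_0<0$. Hence the set $\{T\in(0,\infty)^2:\re\zeta_0=0\}$ contains a half-line. Since $\det\Gamma=-\sin al\ne0$, we have $|\re\zeta_1|\to\infty$ along it. The imaginary parts of $\zeta_0$ and $\zeta_1$ stay constant, and $|\im\zeta_0|\le\nu$.

Take $s=|\re\zeta_1|-1$ and let $T$ tend to infinity along this half-line. The indicator in \eqref{eq:test} converges almost surely to $\ind{\pm\re z>-1}$. By dominated convergence and symmetry, the left side of \eqref{eq:test} tends to
\begin{align*}
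&\big((\im\zeta_0)^2-\nu^2\big)\,\PP[\re z>-1]\\
&\qquad-\rho^2\,\E\big[((\re z)^2-\tfrac12)\ind{\re z\le-1}\big].
\end{align*}
Here we used $\E(\re z)^2=\E(\im z)^2=1/2$. This limit is strictly negative, which contradicts \eqref{eq:test}.

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

The lower bounds follow from Propositions~\ref{prop:embed} and~\ref{prop:pos} and \eqref{eq:chain}. If the upper bound fails, then by \eqref{eq:chain} there is a sequence of positive detunings $\eta\to0$ with $\eta M_{\rm as}\to\infty$. Along it, every set of antennas of diameter $\mathcal O(1/\eta)$ is eventually associated. We work with the correlations \eqref{eq:rdelta}.

\emph{Case 1: $\nu>0$.} Pass to a subsequence on which $(\delta,\psi)/\eta\to(\alpha,\beta)$, where $|\alpha|+|\beta|=1$. There is $y>0$ with
\[
\cos(\alpha y-\pi/4)\cos\beta y<0 .
\]
Otherwise the two factors would change sign at the same positive points. That is impossible if $\alpha\beta=0$. If $\alpha\beta\ne0$, it forces $|\alpha|=|\beta|$. But then the first positive zero of one factor has $|\alpha|y\in\{\pi/4,3\pi/4\}$, while that of the other has $|\alpha|y=\pi/2$.

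Take $k=\lfloor y/\eta\rfloor$. By \eqref{eq:hankel} and \eqref{eq:asym}, $\sqrt k\,r_\delta(k)$ tends to a positive multiple of $\cos(\alpha y-\pi/4)$. Also $\cos k\psi\to\cos\beta y$. Thus \eqref{eq:pair} is eventually negative, a contradiction.

\emph{Case 2: $\nu=0$.} Now $\eta=|\delta|$, and we may assume that $\delta$ has constant sign. Extend $r_\delta$ to real $x>0$ by $r_\delta(x)=\re[e^{i\delta x}W(ax)]$. By \eqref{eq:asym},
\[
\eta^{-1/2}r_\delta(y/\eta)\to\sqrt{\frac{2}{n\pi^2y}}\cos(\pm y-\pi/4)
\]
in $C^1$ on compact subsets of $(0,\infty)$. The limit has a simple zero at some $y_0\in\{\pi/4,3\pi/4\}$. Hence $r_\delta$ has a zero $x_\delta$ with $\eta x_\delta\to y_0$. Moreover, for some $c'\ne0$,
\[
r_\delta(x_\delta+u)=(c'+o(1))\,\eta^{3/2}u
\]
uniformly for bounded $u$. Put $k=\lceil x_\delta\rceil$, and pass to a subsequence on which $k-x_\delta\to u_0\in[0,1]$.

Fix $l\ge1$. Apply Lemma~\ref{lem:test} with $p=1$ and $\epsilon=\eta^{3/2}$ to the antennas at $0$, $-l$ and $k$, which are eventually associated. Here
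\[
\rho=r_0(l),\qquad\Gamma_{01}=c'u_0,\qquad\Gamma_{11}=c'(u_0+l).
\]
Choose $T$ so that $\zeta_1=\pm3$. Then $|\zeta_0|\le3/l$. Taking $s=1$ in \eqref{eq:test} and dividing by $\rho^2$ gives
\[
\E\big[(|\zeta_0/\rho+z|^2-1)\ind{|\zeta_1+z|>1}\big]\ge0 .
\]
Since $r_0(l)\ge cl^{-1/2}$, we have $\zeta_0/\rho\to0$ as $l\to\infty$. The left side therefore tends to
\[
-\E\big[(|z|^2-1)\ind{|3+z|\le1}\big].
\]
This is negative, because $|z|\ge2$ on the indicated event. The contradiction completes the proof.

\end{document}
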